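\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{AoI in M/G/1/1 Queues with Probabilistic Preemption: A Proof by Counting Admitted Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the bufferless single-source status update system with Poisson arrivals and general iid service times, in which a packet that finds the server busy takes it over with a fixed probability. Moltafet, Sadjadpour, Rezki, Codreanu, and Yates obtained the moment generating functions (MGFs) of its stationary age of information (AoI) and peak AoI (PAoI) from a semi-Markov chain. We give a short, self-contained proof of their theorem. Of the packets admitted in one interdeparture interval, exactly one is delivered. Summing over these packets yields a single identity that determines both the system time and the interdeparture time, without computing the distribution of the number or the duration of preempted services. The proof applies wherever the MGFs are finite and does not require a service time density.
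\end{abstract}

\section{Introduction}
A remote monitor can act only on the updates that have reached it, so the age of those updates matters. The age of information (AoI) \cite{Kaul} is the age of the newest update held by the monitor, and the peak AoI (PAoI) \cite{Costa} is the value that this age reaches just before a delivery. Preemption affects both metrics in two opposite ways: it puts a fresher packet into service, but it wastes the service already given. To balance these effects, Moltafet \emph{et al.} \cite{Source} let each arrival preempt with probability $\theta$, and they derived the moment generating functions (MGFs) of the AoI and PAoI in the resulting M/G/1/1 queue.

\subsection{Contributions}
We give a simpler proof of \cite[Theorem~1]{Source}. The formulas are due to \cite{Source}; our contribution is the derivation.

The original proof follows the server through all of its service attempts. It derives the density of the system time, builds a semi-Markov chain, finds the conditional densities and MGFs of the sojourn times, and sums over the paths of the chain. We ask only which admitted packet is the delivered one. The answer is one identity (Proposition~\ref{prop}), which replaces all of these steps. Substituting constants and exponentials into it gives the mean interdeparture time, the MGF of the system time, and a linear equation for the MGF of the interdeparture time. For $\theta>0$, substituting linear functions gives the average AoI and PAoI without differentiation. We use only elementary properties of the Poisson process and the law of large numbers.

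\subsection{Related work}
A general relation between the distributions of the AoI, the PAoI, and the system time was established in \cite{Inoue}. Its form for M/G/1/1 queues appears in \cite[Lemma~1]{MLC}, to which \cite{Source} refers. Our Lemma~\ref{lem} is this known relation, and we include its usual proof. Probabilistic preemption with phase-type distributions was analyzed in \cite{ADA}. The semi-Markov analysis of \cite{Source} was extended to several sources in \cite{Multi}. The average AoI and PAoI under preemption that depends on the elapsed service time were derived in \cite{Squeeze,Elapsed}. Like \cite{Source}, the works \cite{Multi,Squeeze,Elapsed} compute the distribution of a preempted service and then add up a random number of such services.

The busy period of this queue is the completion time of a task that is restarted with a new service time after each interruption. Its transform is classical \cite{Gaver}. It can be found by conditioning on the first restart, as in \cite{PR}, which avoids the sum over paths but still uses the transform of an interrupted service. For negative arguments of the MGF, it can also be found with an auxiliary catastrophe process, as in \cite{NHB}. Our proof needs neither ingredient.

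Two earlier ideas are closest to ours. One is the decomposition at the \emph{last} restart, which is standard in the theory of stochastic resetting \cite{EMS}. The other is the use of Campbell's formula and Palm calculus for bufferless systems \cite{KKZ,JM}. In particular, the authors of \cite{KKZ} find the mean cycle length under full preemption by counting successful packets. Proposition~\ref{prop} can be viewed as a weighted version of that count, valid for every $\theta$.

\section{System Model and Main Results}
A source sends time-stamped packets to a sink through a server that has no waiting room. Packets arrive as a Poisson process of rate $\lambda>0$. Their service times are independent of the arrivals and are iid copies of a random variable $U$ with values in $(0,\infty)$. For any random variable $Z$, we write $M_Z(s)=\E[e^{sZ}]\in(0,\infty]$.

\smallskip
\noindent\textbf{Probabilistically Preemptive Policy:}
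Each packet is \emph{flagged} with probability $\theta\in[0,1]$, independently of everything else. A flagged packet is always admitted into service, and any packet that it finds there is dropped. An unflagged packet is admitted if the server is idle and is dropped otherwise.

\smallskip
This is the policy of \cite{Source}. We merely toss the preemption coin also for packets that find the server idle, where it has no effect. As a result, the flagged packets form a Poisson process of rate $\theta\lambda$ on the whole time axis.

\subsection{AoI and PAoI Definition}
Suppose that the $i$th delivered packet is generated at $t_i$ and delivered at $t_i'$. Its system time is $T_i=t_i'-t_i$, and the $i$th interdeparture time is $Y_i=t_i'-t_{i-1}'$. The AoI and PAoI are
\begin{align*}
\delta(t)&=T_{i-1}+(t-t_{i-1}'),\qquad t_{i-1}'\le t<t_i',\\
A_i&=T_{i-1}+Y_i.
\end{align*}
We call the interval between consecutive deliveries a \emph{cycle}. Every delivery empties the system and the arrivals are memoryless, so the pairs $(Y_i,T_i)$ are iid. Let $(Y,T)$ be a generic pair and let $\bar Y=\E[Y]$.

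As in \cite{Source}, the system is taken to be stationary and ergodic. Thus $M_\delta(s)$ is the long-run time average of $e^{s\delta(t)}$, and $M_A(s)=\E[e^{sA_i}]$. If $\theta=0$, then $\bar Y=1/\lambda+\E[U]$, and a stationary regime requires $\E[U]<\infty$.

\begin{theorem}[{\cite[Theorem~1]{Source}}]\label{thm}
Let $\theta\in[0,1]$, with $\E[U]<\infty$ if $\theta=0$. Then $\bar Y<\infty$, and for every real $s$ with $M_Y(s)<\infty$,
\begin{align}
M_\delta(s)&=\frac{M_U(s-\theta\lambda)\,(M_Y(s)-1)}{s\,M_U(-\theta\lambda)\,\bar Y},\label{eq:aoi}\\
M_A(s)&=\frac{M_U(s-\theta\lambda)\,M_Y(s)}{M_U(-\theta\lambda)},\label{eq:paoi}\\
M_Y(s)&=\frac{\lambda(\theta\lambda-s)\,M_U(s-\theta\lambda)}{(\lambda-s)\,(\theta\lambda M_U(s-\theta\lambda)-s)}.\label{eq:Y}
\end{align}
The expressions $0/0$, at $s=0$ in \eqref{eq:aoi} and at $s=\theta\lambda$ in \eqref{eq:Y}, are read as limits from the left. If $M_Y(s)=\infty$, then $M_\delta(s)=M_A(s)=\infty$.
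\end{theorem}

\begin{remark}
No range of $s$ is specified in \cite{Source}. By its last sentence, Theorem~\ref{thm} covers every real $s$ at which the MGF of the AoI or PAoI exists. This includes all $s\le0$ and, when $\theta>0$, a neighborhood of zero (see Remark~\ref{rem:finite}).
\end{remark}

\begin{corollary}[{\cite[Corollary~1]{Source}}, rearranged]\label{cor}
Let $\theta>0$, $p=M_U(-\theta\lambda)$, and $q=\E[Ue^{-\theta\lambda U}]$. The average AoI and the average PAoI are, respectively,
\begin{align*}
\Delta&=\frac{1}{\theta\lambda p}-\frac{(1-\theta)(p+\lambda q)}{\lambda\,(1-(1-\theta)p)},\\
\bar A&=\frac{1-(1-\theta)p+\theta\lambda q}{\theta\lambda p}.
\end{align*}
\end{corollary}

\section{Derivation of the MGF of the (Peak) AoI}
Both the AoI and the count of admitted packets involve the quantity
\begin{equation}\label{eq:G}
G(s)=\E\int_0^Y e^{st}\,dt,\qquad\text{for which}\quad sG(s)=M_Y(s)-1.
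\end{equation}
We begin with the AoI.

\begin{lemma}\label{lem}
If $\bar Y<\infty$, then for every real $s$,
\[
M_\delta(s)=M_T(s)G(s)/\bar Y,\qquad M_A(s)=M_T(s)M_Y(s).
\]
\end{lemma}
\begin{proof}
The second formula holds because $T_{i-1}$ and $Y_i$ are independent. For the same reason, the integral of $e^{s\delta(t)}$ over cycle $i$, which equals $e^{sT_{i-1}}\int_0^{Y_i}e^{st}dt$, has mean $M_T(s)G(s)$. These nonnegative integrals are iid along even $i$ and along odd $i$. Dividing the sum of the first $n$ of them by $Y_1+\dots+Y_n$ and applying the strong law of large numbers gives the first formula.
\end{proof}

Next, consider one cycle and place its start at time $0$. Let $X$ be the first arrival time, which is exponential with rate $\lambda$. Below, $g$ and $h$ are nonnegative, locally bounded Borel functions on $[0,\infty)$. We use the textbook Campbell--Wald formula \cite[Ch.~II]{Bremaud} for the arrival times $\tau$ of flagged packets:
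\begin{equation}\label{eq:wald}
\E\sum_{\text{flagged }\tau\le Y}g(\tau)=\theta\lambda\,\E\int_0^Y g(t)\,dt.
\end{equation}
It holds because the event $\{Y>t\}$ is independent of the arrivals after $t$.\footnote{Here is a complete argument. The event $\{\min(Y,n)>j\epsilon\}$ is independent of the flagged arrivals in $(j\epsilon,(j+1)\epsilon]$, and the sum of $g$ over these arrivals has mean $\theta\lambda\int_{j\epsilon}^{(j+1)\epsilon}g(t)dt$. Summing over $j\ge0$ gives \eqref{eq:wald} with $Y$ replaced by $\min(Y,n)$ rounded up to a multiple of $\epsilon$. Now let $\epsilon\to0$ by dominated convergence and $n\to\infty$ by monotone convergence.}

\begin{proposition}\label{prop}
For all such $g$ and $h$,
\begin{multline}\label{eq:key}
\E[g(Y-T)\,h(T)]=\E[h(U)e^{-\theta\lambda U}]\\
\times\Big(\theta\lambda\,\E\int_0^Y g(t)\,dt+(1-\theta)\,\E[g(X)]\Big).
\end{multline}
\end{proposition}
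\begin{proof}
Take the $k$th arrival, and condition on its arrival time $\tau$ and on its being admitted during the cycle. This reveals nothing about its own service time $U$ or about the arrivals after $\tau$. The packet is delivered when no flagged packet arrives during its service, which given $U$ has probability $e^{-\theta\lambda U}$. In that case, $Y-T=\tau$ and $T=U$.

Each admitted packet thus has the same positive chance of delivery, whatever happened before it. So the cycle ends almost surely, and exactly one of its admitted packets is delivered. Summing over $k$ gives
\[
\E[g(Y-T)\,h(T)]=\E[h(U)e^{-\theta\lambda U}]\;\E\sum_{\text{admitted }\tau\le Y}g(\tau).
\]
The admitted packets are all the flagged packets of the cycle, together with the first arrival if it is unflagged. The former contribute \eqref{eq:wald} to the last expectation, and the latter contributes $(1-\theta)\E[g(X)]$.
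\end{proof}

The theorem now follows from three substitutions in \eqref{eq:key}.

\begin{proof}[Proof of Theorem~\ref{thm}]
Write $\varphi=M_U(s-\theta\lambda)$. First, $g=h=1$ gives
\begin{equation}\label{eq:mean}
1=M_U(-\theta\lambda)\,(\theta\lambda\bar Y+1-\theta).
\end{equation}
Hence $\bar Y<\infty$ if $\theta>0$; for $\theta=0$, this holds by assumption.

Second, $g=1$ and $h(t)=e^{st}$ give, in view of \eqref{eq:mean},
\[
M_T(s)=\varphi/M_U(-\theta\lambda).
\]
Lemma~\ref{lem} and \eqref{eq:G} now yield \eqref{eq:aoi}, \eqref{eq:paoi}, and the last sentence of the theorem.

Third, $g(t)=h(t)=e^{st}$ gives
\[
M_Y(s)=\varphi\,\big(\theta\lambda G(s)+(1-\theta)M_X(s)\big).
\]
Suppose that $M_Y(s)<\infty$. Since $X\le Y$ and $T\le Y$, all terms are finite, $s<\lambda$, and $M_X(s)=\lambda/(\lambda-s)$. Multiplying by $s$ and using \eqref{eq:G}, we get
\begin{align*}
(\theta\lambda\varphi-s)\,M_Y(s)&=\varphi\Big(\theta\lambda-\frac{(1-\theta)\lambda s}{\lambda-s}\Big)\\
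&=\frac{\lambda(\theta\lambda-s)\,\varphi}{\lambda-s}.
\end{align*}
For $s\ne\theta\lambda$, the right side is nonzero. Hence $\theta\lambda\varphi-s\ne0$, and dividing by it gives \eqref{eq:Y}. The two $0/0$ cases follow because the MGF of a nonnegative random variable is left-continuous, by monotone convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:mean}, $\theta\lambda p\bar Y=1-(1-\theta)p$. The choices $(g(t),h(t))=(1,t)$ and $(t,1)$ in \eqref{eq:key} give
\[
\E[T]=\frac qp,\qquad
\bar Y-\frac qp=p\Big(\theta\lambda\frac{\E[Y^2]}{2}+\frac{1-\theta}{\lambda}\Big).
\]
Insert these values into $\bar A=\E[T]+\bar Y$ and $\Delta=\E[T]+\E[Y^2]/(2\bar Y)$. The latter formula is obtained as in Lemma~\ref{lem}, by integrating $\delta(t)$ in place of $e^{s\delta(t)}$.
\end{proof}

\begin{remark}\label{rem:finite}
Although the proofs above do not need it, \eqref{eq:key} also shows that the MGFs are finite near zero when $\theta>0$, however heavy the tail of $U$. Let $0<s<\theta\lambda p$, with $p=M_U(-\theta\lambda)$, and let $G_n=\E\int_0^{\min(Y,n)}e^{st}dt$. Taking $g(t)=e^{st}\mathbf 1\{t\le n\}$ and $h=1$ gives
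\[
\theta\lambda p\,G_n\le\E[e^{s\min(Y,n)}]=1+sG_n.
\]
Thus $G_n\le1/(\theta\lambda p-s)$ for all $n$, so $G(s)$ and $M_Y(s)$ are finite.
\end{remark}

\section{Numerical Results}
A numerical study for log-normal service times is given in \cite{Source}. Table~\ref{tab} adds an example that can be checked by hand. We take $\lambda=2$ and let $U$ be gamma distributed with shape $2$ and rate $1$, so that $p=(1+2\theta)^{-2}$ and $q=2(1+2\theta)^{-3}$. The entries for $\theta>0$ come from Corollary~\ref{cor}, and those for $\theta=0$ come from $T=U$ and $Y=X+U$. In both metrics, $\theta=1/4$ does better than never preempting and better than always preempting. This agrees with the observation in \cite{Source} that an intermediate preemption probability can be preferable.

\begin{table}[t]
\centering
\caption{Average AoI and PAoI for $\lambda=2$ and gamma service times}
\label{tab}
\renewcommand{\arraystretch}{1.3}
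\begin{tabular}{c|ccccc}
$\theta$ & $0$ & $1/4$ & $1/2$ & $3/4$ & $1$\\ \hline
$\Delta$ & $3.70$ & $3.58$ & $3.79$ & $4.11$ & $4.50$\\
$\bar A$ & $4.50$ & $4.33$ & $4.50$ & $4.80$ & $5.17$
\end{tabular}
\end{table}

\section{Conclusions}
We rederived the MGFs of the stationary AoI and PAoI in the single-source M/G/1/1 queue with probabilistic preemption, on the whole range where they are finite. The proof rests on two facts: each cycle delivers exactly one admitted packet, and the admitted packets are the points of a Poisson process in that cycle together with at most one more. The distributions of the number and the duration of preempted services are never needed.

\begin{thebibliography}{99}

\bibitem{Kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.

\bibitem{Costa}
M.~Costa, M.~Codreanu, and A.~Ephremides, ``Age of information with packet management,'' in \emph{Proc. IEEE ISIT}, 2014, pp.~1583--1587.

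\bibitem{Source}
M.~Moltafet, H.~R. Sadjadpour, Z.~Rezki, M.~Codreanu, and R.~D. Yates, ``AoI in M/G/1/1 queues with probabilistic preemption,'' in \emph{Proc. IEEE ISIT}, 2025, arXiv:2502.00274.

\bibitem{Inoue}
Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, pp.~8305--8324, 2019.

\bibitem{MLC}
M.~Moltafet, M.~Leinonen, and M.~Codreanu, ``Moment generating function of age of information in multisource M/G/1/1 queueing systems,'' \emph{IEEE Trans. Commun.}, vol.~70, no.~10, pp.~6503--6516, 2022.

\bibitem{ADA}
N.~Akar, O.~Do\u{g}an, and E.~U. Atay, ``Finding the exact distribution of (peak) age of information for queues of PH/PH/1/1 and M/PH/1/2 type,'' \emph{IEEE Trans. Commun.}, vol.~68, no.~9, pp.~5661--5672, 2020.

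\bibitem{Multi}
M.~Moltafet, H.~R. Sadjadpour, Z.~Rezki, M.~Codreanu, and R.~D. Yates, ``Multi-source M/G/1/1 queues with probabilistic preemption,'' arXiv:2512.03241, 2025.

\bibitem{Squeeze}
N.~Akar, M.~Moltafet, S.~Ulukus, M.~Codreanu, and R.~D. Yates, ``Squeezing the most out of preemption for AoI minimization: Single-source case,'' arXiv:2607.19216, 2026.

\bibitem{Elapsed}
M.~Moltafet, N.~Akar, S.~Ulukus, M.~Codreanu, and R.~D. Yates, ``Elapsed-service-time-aware preemption for age of information minimization,'' arXiv:2611.07151, 2026.

\bibitem{Gaver}
D.~P. Gaver, ``A waiting line with interrupted service, including priorities,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol.~24, no.~1, pp.~73--90, 1962.

\bibitem{PR}
A.~Pal and S.~Reuveni, ``First passage under restart,'' \emph{Phys. Rev. Lett.}, vol.~118, 030603, 2017.

\bibitem{NHB}
J.~Nantais, M.~Hlynka, and P.~Brill, ``Completing a task with interruptions,'' presentation at the CanQueue Conference, Aug. 2020.

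\bibitem{EMS}
M.~R. Evans, S.~N. Majumdar, and G.~Schehr, ``Stochastic resetting and applications,'' \emph{J. Phys. A: Math. Theor.}, vol.~53, 193001, 2020.

\bibitem{KKZ}
G.~Kesidis, T.~Konstantopoulos, and M.~Zazanis, ``The distribution of age-of-information performance measures for message processing systems,'' arXiv:1904.05924, 2019.

\bibitem{JM}
Y.~Jiang and N.~Miyoshi, ``Joint performance analysis of ages of information in a multi-source pushout server,'' arXiv:2006.03404, 2020.

\bibitem{Bremaud}
P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. New York: Springer, 1981.

\end{thebibliography}
\end{document}
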